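# On the Parameterization of Second-Order Optimization When the Batch Grows with the Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ishikawa and Karakida derived a maximal update parameterization (μP) for K-FAC and Shampoo from one update on a batch of fixed size. We study how far it extends when, at width $M$, the batch size is $M^\beta$ and the relative damping is $M^{-\gamma}$. We analyze the same infinitesimal first step in deep random ReLU networks with data on the $d$-sphere. The results cover the last hidden layer, and every $M\times M$ layer if $d\ge3$. Under K-FAC, such a layer can change both its features and the loss at order one only if its learning rate scales as $M^{-\kappa}$ and the readout exponent is at most $1-\kappa/(2d)$, where $\kappa=\min\{1,\beta,\gamma d/(d+3)\}$. Since μP has readout exponent 1, its common damping coefficient cannot be lowered by any power of the width, whatever the learning rate. The bound $1-\kappa/(2d)$ is attained when the two factors are damped separately. For Shampoo, the standard exponent $1/2$ is the largest for which μP survives vanishing damping in every dimension. For tanh networks with $0<\beta\le1$, no parameterization makes the last hidden layer of undamped K-FAC maximal.

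## 1 Introduction

The purpose of μP is to let every layer of a wide network move its features and contribute to the output (Yang & Hu, 2021). Ishikawa & Karakida (2024), hereafter IK, obtained it for K-FAC (Martens & Grosse, 2015) and Shampoo (Gupta et al., 2018). For K-FAC they prescribe readout weights of size $1/M$, a constant learning rate, and damping proportional to the trace of each Kronecker factor.

Their derivation fixes the batch size $n$, so the nonzero eigenvalues of a factor all have the same order. Second-order methods, however, are often run on large batches. The eigenvalues then spread over many scales, and damping proportional to the trace leaves all but boundedly many directions unpreconditioned. Can the damping be reduced as the network grows, perhaps with an adjusted learning rate?

We answer this for the first update from Gaussian initialization, with $n=\lceil M^\beta\rceil$ inputs on $S^d$ and any $\beta>0$. The ReLU results hold in the last hidden layer for all $d$, and in all $M\times M$ layers for $d\ge3$.

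- We find the exact width exponent of the first-order loss decrease, and a lower bound on the feature update, for all polynomial dampings and all preconditioner exponents in $[0,1]$ (Section 4.1).
- For K-FAC with a common damping coefficient, IK's parameterization holds at every $\beta$ with their damping and fails with any polynomially smaller one. No learning rate repairs it. We also construct maximal scalings whose readout exponent depends on the dimension of the data (Section 4.2).
- Standard Shampoo keeps its μP without damping. Every larger Shampoo exponent loses it in high enough dimension (Section 4.3).
- For tanh and $\beta\le1$, undamped K-FAC moves the last hidden layer's features superpolynomially more than it moves the loss (Section 4.4).

## 2 Related Work

**Feature learning:** Qiu et al. (2025) extend IK's rules to SOAP, Muon, blocking and grafting, keeping the batch size bounded. They observe deviations at large batch sizes and mitigate them by blocking or spectral normalization. Gupta et al. (2026) and Zheng et al. (2026) derive Shampoo scalings from spectral conditions, following Yang et al. (2023). The exponents in these works do not depend on the data. Wen et al. (2026) analyze a joint width and horizon limit for first-order training of linear models. To our knowledge, there is no earlier lower bound on second-order μP in a joint batch and width limit.

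**Second-order optimization:** Karakida & Osawa (2020) show that undamped K-FAC needs a learning rate proportional to $1/n$ in the lazy regime at fixed $n$. Our exponent $\kappa$ extends that factor to the cases limited by width or damping. The constraint on the readout has no counterpart there. Zhang et al. (2025) prove benefits of K-FAC for feature learning in two-layer models. Benzing (2022) introduced FOOF, which drops the backward factor. Undamped one-step Shampoo is the polar factor of the gradient (Bernstein & Newhouse, 2024), so the boundedness of that update is known.

**Kernel spectra:** We use the arc-cosine kernels of Cho & Saul (2009), whose infinite-width decay rates are known (Bach, 2017; Bietti & Bach, 2021). Paquette et al. (2026) study power-law spectra of random features. Three of our tools are standard: piecewise polynomial approximation for eigenvalue bounds, regularized comparison of random-feature kernels (Rudi & Rosasco, 2017), and Gaussian conditioning (Bayati & Montanari, 2011). The new ingredient is a bound on the relative position of the forward and backward eigenspaces of one finite network, at indices almost as large as the width.

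## 3 Preliminaries

Consider a bias-free network of fixed depth $L\ge3$, width $M$ and scalar output $f$. Its weights are $W_1=Z_1$, $W_m=sZ_m$ for $1<m<L$, and $W_L=\sqrt2M^{-b_L}a^\top$. Here $s=\sqrt{2/M}$, and $Z_1,\dots,Z_{L-1}$ and $Z_L:=a^\top$ have independent standard Gaussian entries. As in IK, $b_L>1/2$. The activation $\phi$ is ReLU except in Section 4.4. Define normalized signals by

$$h_0=x,\quad h_m=s\,\phi(Z_mh_{m-1}),\qquad \delta_L=1,\quad \delta_m=sD_mZ_{m+1}^\top\delta_{m+1},$$

where $D_m=\operatorname{diag}\phi'(Z_mh_{m-1})$. The actual activation is $h_m/s$ and the actual backward signal is $M^{1/2-b_L}\delta_m$. The loss is the mean squared error, with error vector $\chi=y-f\in\mathbb R^n$.

**Assumption 3.1.** The batch has $n=\lceil M^\beta\rceil$ independent inputs, $\beta>0$, drawn from a density on $S^d\subset\mathbb R^{d+1}$ that is bounded above and away from zero. The labels are uniformly bounded. On some fixed spherical cap they have one sign and are bounded away from zero.

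Every nonzero continuous target qualifies.

### 3.1 Second-order updates

Fix a layer $1<l<L$ and put

$$H=n^{-1/2}[h_{l-1}(x_i)]_{i\le n},\quad \Delta=n^{-1/2}[\delta_l(x_i)]_{i\le n},\quad X=\operatorname{diag}\chi,\quad G=\Delta XH^\top .$$

As in IK, the gradient and preconditioners use the same batch. The normalized update is

$$U=(\Delta\Delta^\top+\varepsilon_B)^{-e_B}\,G\,(HH^\top+\varepsilon_A)^{-e_A}\qquad\text{(Kronecker family)},$$

$$U=(GG^\top+\varepsilon)^{-e/2}\,G\,(G^\top G+\varepsilon)^{-e/2}\qquad\text{(Shampoo)},$$

with exponents in $[0,1]$. K-FAC has $(e_A,e_B)=(1,1)$, FOOF has $(1,0)$, and standard Shampoo has $e=1/2$. For Shampoo we set $e_A=e_B=e$.

The dampings are $\varepsilon_A=M^{-\gamma_A}$, $\varepsilon_B=M^{-\gamma_B}$ and $\varepsilon=M^{-\gamma}$, with exponents in $[0,\infty]$. Exponent $0$ is IK's "valid" damping. Exponent $\infty$ means no damping, with pseudo-inverses.

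### 3.2 Maximal updates

With learning rate $\eta'M^{-c_l}$, the weight update is a constant multiple of $\eta'M^{-r_l}U$, where

$$r_l=c_l+e_A-e_B-(2e_B-1)(b_L-1).$$

The *feature update* is the root mean square, over coordinates and samples, of the resulting change in the preactivation of layer $l$. The *loss decrease* is this layer's contribution to first order in $\eta'$. Up to constants,

$$\text{feature update}=M^{-r_l}F,\qquad \text{loss decrease}=M^{1-b_L-r_l}N, \tag{1}$$

where $F=\|UH\|_F$ and $N=\operatorname{tr}(G^\top U)$. Below, an $o(1)$ in an exponent tends to zero in probability.

**Definition 3.2.** Layer $l$ is *maximal* if both quantities in (1) are $M^{o(1)}$.

This is a layerwise form of IK's Conditions A.1′ and A.2′, with the output change measured along the error vector. When $N$ and $F$ have order one, it gives their prescription $b_L=1$, $c_l=e_B-e_A$.

## 4 Scaling of hyperparameters at large batch size

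### 4.1 Exponents of the one-step update

Let $p_A=1+3/d$ and $p_B=1+1/d$. For Shampoo, set $\gamma_\bullet=\gamma p_\bullet/(p_A+p_B)$ for $\bullet\in\{A,B\}$. Define

$$\nu(t)=t-\sum_{\bullet\in\{A,B\}}\big[p_\bullet t-e_\bullet\min(p_\bullet t,\gamma_\bullet)\big],$$

$$\nu_N=\max_{0\le t\le\min(1,\beta)}\nu(t),\qquad \nu_F=\max_{0\le t\le\min(1,\beta)}\Big[\nu(t)+\frac t{2d}\Big].$$

**Theorem 4.1.** *Suppose Assumption 3.1 holds, and either $l=L-1$ or $d\ge3$. For both families,*

$$N=M^{\nu_N+o(1)},\qquad F\ge M^{\nu_F-o(1)}.$$

*The second bound is an equality if $e_B\le1/2$. For K-FAC it is an equality if $\gamma_B/p_B\le\min\{1,\beta,\gamma_A/p_A\}$.*

The main step concerns the Gram matrices $K_A=H^\top H$ and $K_B=\Delta^\top\Delta$.

**Proposition 4.2 (Overlap).** *Under the same hypotheses, fix $0<t<\min(1,\beta)$ and $\zeta>0$, and put $k=M^t$. Let $E_\bullet$ project onto the eigenvectors of $K_\bullet$ with eigenvalues in $[M^{-\zeta}k^{-p_\bullet},M^{\zeta}k^{-p_\bullet}]$. There is a constant $C$ such that, with probability tending to one,*

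$$\|E_BXE_A\|_F^2\ge k/(\log M)^C.$$

*Sketch of derivation.* Complete proofs are in Appendices A and B. Near index $k$, the eigenvectors of both matrices describe functions that vary at distance $k^{-1/d}$, so they share about $k$ directions. These directions contribute $M^{\nu(t)}$ to $N$. The backward signal has total norm only about $k^{-1/(2d)}$ along them. The features must therefore move $k^{1/(2d)}$ times as much as the loss.

### 4.2 A lower bound on the damping of K-FAC

**Corollary 4.3.** *Consider K-FAC in the setting of Theorem 4.1, and let*

$$\kappa=\min\Big\{1,\ \beta,\ \frac{d\,\gamma_A}{d+3},\ \frac{d\,\gamma_B}{d+1}\Big\}.$$

1. *For every learning rate, the loss decrease is at most $M^{1-b_L-\kappa/(2d)+o(1)}$ times the feature update. Maximality requires $c_l=\kappa$ and $b_L\le1-\kappa/(2d)$.*
2. *If $\kappa=d\gamma_B/(d+1)$, the layer is maximal exactly when $c_l=\kappa$ and $b_L=1-\kappa/(2d)$.*
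3. *If $\gamma_A=\gamma_B=\gamma$, some learning rate makes the layer maximal at $b_L=1$ if and only if $\gamma=0$.*

*Proof.* The function $\nu$ has slope 1 until its first breakpoint and slope at most $-1/d$ afterwards. Hence $\nu_N=\kappa$ and $\nu_F=\kappa+\kappa/(2d)$. Substitute these and $r_l=c_l+1-b_L$ into (1). ∎

**Table 1: Maximal scalings of a K-FAC layer.** The last two rows are necessary conditions.

| Damping and batch | $c_l$ | $b_L$ |
|---|---|---|
| $\gamma_B=0$, any $\gamma_A$ and $\beta$ | $0$ | $1$ |
| $\gamma_A=\infty$, $\gamma_B<1+1/d$, $\beta\ge1$ | $\frac{d\gamma_B}{d+1}$ | $1-\frac{\gamma_B}{2d+2}$ |
| $\gamma_A=\gamma_B=1$, $\beta\ge1$ | $\frac d{d+3}$ | $\le1-\frac1{2d+6}$ |
| No damping | $\min(1,\beta)$ | $\le1-\frac{\min(1,\beta)}{2d}$ |

The first row strengthens IK's result: on the training batch, only the backward factor needs damping. The second shows that the bound $1-\kappa/(2d)$ is attained for every $\kappa\in(0,1)$. The third corresponds to a fixed multiple of the mean eigenvalue, the normalization described in IK's Appendix B.2. If $d=\kappa=1$, no $b_L>1/2$ works.

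The ratio in part 1 is unchanged when $U$ is multiplied by a positive scalar. Layerwise grafting and spectral normalization therefore leave the obstruction in place.

### 4.3 The largest admissible preconditioner exponent

**Corollary 4.4.** *In the setting of Theorem 4.1, the following hold for both families.*

1. *If $e_A+e_B\le1$ and $e_B\le1/2$, IK's parameterization is maximal for all $\beta$ and all damping exponents.*
2. *If $\gamma_A,\gamma_B>0$ and $(d+3)e_A+(d+1)e_B>d+7/2$, no learning rate makes the layer maximal at $b_L=1$.*

*Proof.* In case 1, $\nu(t)\le t-p_B(2-e_A-e_B)t\le-t/d$. Thus $\nu_N=\nu_F=0$, and the equality case applies. In case 2, $\nu(t)+t/(2d)$ has positive slope at zero, so $\nu_F>0$. Either $\nu_N=0$ or $\nu_N$ is attained at some $t>0$. In both cases $\nu_F>\nu_N$. ∎

Part 1 includes gradient descent, FOOF and standard Shampoo. For Shampoo, part 2 reads $e>\frac12+\frac3{4d+8}$. Hence $1/2$ is exactly the largest exponent that tolerates vanishing damping in all dimensions.

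### 4.4 Smooth activations

**Proposition 4.5.** *Let $\phi=\tanh$ and $l=L-1$, and suppose Assumption 3.1 holds with $\beta\le1$. For undamped K-FAC and every fixed $q$, with probability tending to one, $N=\Theta(n)$ and $F\ge M^q$. Consequently no $(b_L,c_l)$ makes the layer maximal.*

The proof is in Appendix C. Both Gram matrices are almost surely positive definite here, so positive definiteness alone does not permit removing the damping.

## 5 Conclusion

For the layers studied, IK's one-step prescription extends to every polynomial batch size, and their common damping scale for K-FAC is optimal. With polynomially smaller damping, the layer needs a larger readout, by a factor for which we gave a dimension-dependent lower bound.

**Limitation and future direction.** The results concern one infinitesimal step at fixed $d$ and $L$, and we report no experiments. They do not say that training fails, since other layers or nonlinear effects may still reduce the loss. Outside the equality cases of Theorem 4.1 we do not determine the exponent of $F$. The effect weakens as $d$ grows. Later steps and averaged preconditioners remain open.

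# Appendices

## A Derivation of the overlap bound

Positive constants $c,C$ are independent of $M$. We write $Y\lesssim Y'$ for $Y\le(\log M)^CY'$. All estimates hold with probability tending to one. The symbol $\mathbb E_n$ averages over the batch, and $\circ$ is the entrywise product.

For a vector-valued function $v$, let $K[v]=n^{-1}[v(x_i)\cdot v(x_j)]_{ij}$. Then $K_A=K[h_{l-1}]$ and $K_B=K[\delta_l]$. The gate kernel is $K_D=K[sD_l\mathbf 1]$.

For unit vectors $p,q$ and a standard Gaussian $z$, the arc-cosine formulas are

$$2\Pr(z\cdot p>0,\,z\cdot q>0)=\Phi_0(p\cdot q),\qquad 2\,\mathbb E\,\phi(z\cdot p)\phi(z\cdot q)=\Phi_1(p\cdot q),$$

where $\Phi_0(\tau)=\frac12+\frac1\pi\arcsin\tau$, $\Phi_1'=\Phi_0$, $\Phi_1(0)=1/\pi$ and $\Phi_1(1)=1$.

For each $k\ge1$, fix a partition of $S^d$ into $O(k)$ cells of diameter at most $k^{-1/d}$. We take the Voronoi cells of a maximal $\frac12k^{-1/d}$-separated set.

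### A.1 Signals at initialization

Let $\theta_m(x,x')$ be the angle between $h_m(x)$ and $h_m(x')$.

**Lemma A.1.** *Uniformly over batch points $x,x'$ and layers $m<L$:*

*(a) A ball of radius $\omega$ contains a fraction $\lesssim\omega^d+1/n$ of the batch. A fixed cap contains a fraction at least $c$.*

*(b) $\|Z_m\|\le3\sqrt M$, $\|h_m(x)\|=1+o(1)$, $\|h_m(x)-h_m(x')\|\le C|x-x'|$, and $c|x-x'|\le\theta_m(x,x')\le C|x-x'|$.*

*(c) $\|\delta_m(x)\|=1+o(1)$ and $\|\delta_m(x)-\delta_m(x')\|^2\le C(|x-x'|+M^{-1}\log M)$.*

*Proof.* (a) In the partition with $k=n$, Chernoff's bound puts $O(\log M)$ points in each cell. The ball meets $O(1+n\omega^d)$ cells. The claim for caps is the law of large numbers.

(b) The operator norm bound is standard and implies the Lipschitz bound. Condition on the preceding layers. By homogeneity, consider unit inputs $p,q$ at angle $\theta$, with outputs $p^+,q^+$ at angle $\theta^+$. Each of

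$$\|p^+\|^2,\qquad \|p^+-q^+\|^2,\qquad \|p^+\|^2-\|q^+\|^2$$

is an average of $M$ independent variables. Their subexponential norms are $O(1)$, $O(\theta^2)$ and $O(\theta)$. Their means are $1$, $2-2\Phi_1(\cos\theta)\asymp\theta^2$ and $0$. Bernstein's inequality and a union bound make the deviations $o(1)$, $o(\theta^2)$ and $o(\theta)$. The identity

$$\|p^+-q^+\|^2=(\|p^+\|-\|q^+\|)^2+2\|p^+\|\|q^+\|(1-\cos\theta^+)$$

then gives $\theta^+\asymp\theta$.

(c) Write $\delta_m=T_ma$, where $T_{L-1}=sD_{L-1}$ and $T_m=sD_mZ_{m+1}^\top T_{m+1}$. These matrices are independent of $a$ and have norm $O(M^{-1/2})$. For polynomially many matrices $T$ with these two properties, Gaussian concentration gives

$$\big|\,\|Ta\|-\|T\|_F\big|\le C\sqrt{\log M/M}. \tag{S.1}$$

The matrix $T_m^\top$ is built from $sD_m$, of Frobenius norm $1+o(1)$, by steps $J\mapsto sD_{m'}Z_{m'}J$. After a step, the squared Frobenius norm is $\frac2M\sum_j\mathbf 1[z_j\cdot h_{m'-1}>0]\|J^\top z_j\|^2$. Its conditional mean is $\|J\|_F^2$ by the symmetry $z\mapsto-z$. Bernstein's inequality gives $\|T_m\|_F=1+o(1)$.

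For two forward passes, telescoping gives

$$\|T_m-T_m'\|_F^2\le\frac CM\sum_{m'\ge m}\|D_{m'}-D'_{m'}\|_F^2 .$$

Given the preceding layers, the gates of layer $m'$ disagree independently with probability $\theta_{m'-1}/\pi$. By Chernoff's bound, at most $C(M\theta_{m'-1}+\log M)$ disagree. Apply (S.1) to $T_m$ and $T_m-T_m'$. ∎

Since $f=M^{1/2-b_L}a\cdot h_{L-1}$, we have $\max_i|f(x_i)|\to0$. After a possible change of sign,

$$|\chi_i|\le C\ \text{ for all }i,\qquad \chi_i\ge c\ \text{ on a fixed cap}. \tag{S.2}$$

We use nothing else about $\chi$, so its dependence on the weights is harmless. Also $\theta_m\le\pi/2$ for $m\ge1$, so

$$\sin\theta_m\ge c|x-x'|\quad(m\ge1),\qquad \sin\theta_0\ge c\min_\pm|x\pm x'|. \tag{S.3}$$

### A.2 Upper bounds on the spectra

Let $k\le\min(n,M)$ be a power of two and $\omega=k^{-1/d}$. Choose a batch point in each occupied cell, and let $\bar x$ be the one in the cell of $x$. Let $\Pi_k$ be the orthogonal projection in $\mathbb R^n$ onto functions that are affine on each cell. Its rank is $O(k)$. Put

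$$R_k(v)=\mathbb E_n\|v-\Pi_kv\|^2,\qquad V_{k,m}(z)=\mathbb E_n\big|\phi'(z\cdot h_{m-1}(x))-\phi'(z\cdot h_{m-1}(\bar x))\big|.$$

**Lemma A.2.** *Let $z_{m,j}$ be the rows of $Z_m$. Simultaneously for all such $k$ and $1\le m<L$,*

$$\mathbb E_zV_{k,m}(z)^2\lesssim\omega^2,\qquad \frac1M\sum_jV_{k,m}(z_{m,j})^2\lesssim\omega^2,$$

$$\mathbb E_zR_k\big(\phi(z\cdot h_{m-1})\big)^2\lesssim\omega^6,\qquad R_k(h_m)\lesssim\omega^3 .$$

*Moreover, for all $j$,*

$$\lambda_j(K_A)\lesssim j^{-p_A},\qquad \lambda_j(K_B),\ \lambda_j(K_D)\lesssim j^{-p_B}. \tag{S.4}$$

*Proof.* Condition on $g=h_{m-1}$. Put $\Gamma(z)=\max_i|z\cdot(g(x_i)-g(\bar x_i))|$ and $\rho=\omega\log M$. The event $\Gamma>\rho$ has probability at most $2ne^{-c\log^2M}$, and its contribution to the moments below is smaller than any power of $M$.

A gate disagreement at $x$ forces $|z\cdot g(x)|\le\Gamma$. For two points,

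$$\Pr\big(|z\cdot g(x)|\le\rho,\ |z\cdot g(x')|\le\rho\big)\le C\rho\min(1,\rho/\sin\theta_{m-1}).$$

Average over $x'$ in the $O(\log M)$ dyadic shells of radii $2^j\rho$ around $\pm x$. By (S.3) and Lemma A.1(a), the average is

$$\lesssim\rho\sum_j2^{-j}(2^j\rho+1/n)\lesssim\omega^2 .$$

This proves the first bound.

The function $\phi'(z\cdot g(\bar x))\,z\cdot(\Pi_kg)(x)$ is affine on each cell. Using it as an approximant gives

$$R_k(\phi(z\cdot g))\le2\Gamma^2V_{k,m}(z)+2\,\mathbb E_n\big(z\cdot(g-\Pi_kg)\big)^2 .$$

A nonnegative quadratic form in a centered Gaussian vector has second moment at most three times its squared mean. The second moment of the right side is therefore $\lesssim\omega^6+R_k(g)^2$.

Now induct on $m$, starting from $R_k(h_0)=0$. Apply Markov's inequality to the averages over rows of $Z_m$, losing a factor $\log^2M$, and take a union bound over the $O(\log M)$ values of $k$. This gives the other three bounds.

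Finally, $\sum_{j>\operatorname{rank}\Pi_k}\lambda_j(K[v])\le R_k(v)$. We have $R_k(h_{l-1})\lesssim\omega^3$ and $R_k(sD_l\mathbf 1)\lesssim\omega$ from the above, and $R_k(\delta_l)\lesssim\omega$ from Lemma A.1(c). The three kernels have bounded trace and rank at most $\min(n,M)$. Taking $k$ to be a small constant multiple of $j$ proves (S.4). ∎

### A.3 Comparison with mean kernels

From now on $k=M^t$ with $0<t<\min(1,\beta)$. Put $P_\bullet(K)=K(K+k^{-p_\bullet})^{-1}$, and write $K\approx_\bullet K'$ if

$$\|P_\bullet(K)-P_\bullet(K')\|_F\le\sqrt k\,M^{-c}\quad\text{for some }c>0 .$$

Dropping the subscript and setting $\lambda=k^{-p}$, we have

$$P(K)-P(K')=\lambda(K+\lambda)^{-1}(K-K')(K'+\lambda)^{-1}. \tag{S.5}$$

For positive semidefinite $K,K'$, this implies

$$\|P(K)-P(K')\|_F\le\min\Big\{\sqrt{\operatorname{rank}(K-K')},\ \lambda^{-1}\|K-K'\|_F\Big\}. \tag{S.6}$$

Write $Y^\top Y-Y'^\top Y'=Y^\top(Y-Y')+(Y-Y')^\top Y'$ and use $\|Y(Y^\top Y+\lambda)^{-1}\|\le1/(2\sqrt\lambda)$. Then (S.5) also gives

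$$\|P(Y^\top Y)-P(Y'^\top Y')\|_F\le\lambda^{-1/2}\|Y-Y'\|_F. \tag{S.7}$$

**Lemma A.3.** *Let $K=\frac1M\sum_{j\le M}K[\xi_j]$, where the scalar functions $\xi_j$ are independent given a σ-field $\mathcal F$ containing the data. Suppose that*

$$\frac1M\sum_j\mathbb E[R_{k_0}(\xi_j)^2\mid\mathcal F]\lesssim k_0^{2-2p_\bullet}$$

*for powers of two $k_0\le k$. Then $K\approx_\bullet\bar K:=\mathbb E[K\mid\mathcal F]$.*

*Proof.* Let $\Pi^\perp=I-\Pi_{k_0}$. Replacing a matrix $K$ by $\Pi^\perp K\Pi^\perp$ is a change of rank $O(k_0)$. Since $\|\Pi^\perp K[\xi_j]\Pi^\perp\|_F=R_{k_0}(\xi_j)$, independence gives

$$\mathbb E\big[\|\Pi^\perp(K-\bar K)\Pi^\perp\|_F^2\mid\mathcal F\big]\lesssim k_0^{2-2p}/M .$$

Take $k_0\asymp kM^{-\alpha}$. By (S.6) and Markov's inequality,

$$\|P(K)-P(\bar K)\|_F\lesssim\sqrt{k_0}+\frac{k^pk_0^{1-p}}{\sqrt M}\asymp\sqrt k\,\big(M^{-\alpha/2}+M^{(p-1)\alpha-(1-t)/2}\big).$$

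Choose $\alpha>0$ small. ∎

Lemmas A.2 and A.3 give $K_A\approx_A\bar K_A$ and $K_D\approx_B\bar K_D$, where, with $g=h_{l-2}$,

$$\bar K_A=\tfrac1n\big[\|g(x)\|\|g(x')\|\Phi_1(\cos\theta_{l-2})\big]_{x,x'},\qquad \bar K_D=\tfrac1n\big[\Phi_0(\cos\theta_{l-1})\big]_{x,x'}.$$

The matrix $K_B$ needs a further argument, because the forward and backward passes share weights.

**Lemma A.4.** *Let $l=L-1$ or $d\ge3$. There are $K'$ and $\Psi=\operatorname{diag}\psi$ such that $K_B\approx_BK'$, $K'\succeq\Psi K_D\Psi$, $|\psi_i|\le1$, and $\chi\circ\psi$ satisfies (S.2).*

*Proof.* **(i) Decoupling.** Suppose first that $l<L-1$ and $d\ge3$. Take a power of two $k_1\asymp k^{2/3}M^\alpha$ with $0<\alpha<\min(t/3,1-t)$. Let $Q$ project $\mathbb R^M$ onto the span of all $(\Pi_{k_1}h_l)(x_i)$ and $h_l(\bar x_i)$, using the partition for $k_1$. Then

$$\operatorname{rank}Q=O(k_1),\qquad \max_i\|Q^\perp h_l(x_i)\|=o(1),\qquad \mathbb E_n\|Q^\perp h_l\|^2\lesssim k_1^{-3/d}.$$

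Feed $Qh_l$ into layer $l+1$ in place of $h_l$, and call the resulting backward signal $\tilde\delta_{l+1}=\tilde Ta$. The proof of Lemma A.1(c) applies to any pair among the original and modified passes. Thus $\tilde\delta_{l+1}$ satisfies both estimates of that part, and

$$\mathbb E_n\|\delta_{l+1}-\tilde\delta_{l+1}\|^2\lesssim\mathbb E_n\|Q^\perp h_l\|+1/M\lesssim k_1^{-3/(2d)}+1/M.$$

Let $Z''$ be an independent copy of $Z_{l+1}$. Set

$$Z'=Z_{l+1}Q^\perp+Z''Q,\qquad \tilde\delta_l=sD_lZ'^\top\tilde\delta_{l+1}.$$

Let $\mathcal F$ be generated by the data, $Z_{l+1}Q$, and all $Z_m$ with $m\ne l+1$. Then $D_l$ and $\tilde\delta_{l+1}$ are $\mathcal F$-measurable, while $Z'$ is standard Gaussian and independent of $\mathcal F$. We have

$$\delta_l-\tilde\delta_l=sD_lZ_{l+1}^\top(\delta_{l+1}-\tilde\delta_{l+1})+sD_lQ(Z_{l+1}-Z'')^\top\tilde T\,a .$$

In the last term, the matrix multiplying $a$ is independent of $a$, has rank $O(k_1)$, and has norm $O(M^{-1/2})$. By (S.1),

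$$\mathbb E_n\|\delta_l-\tilde\delta_l\|^2\lesssim k_1^{-3/(2d)}+k_1/M\le k^{-1/d}M^{-c}.$$

The last inequality uses $2/3+1/d\le1$. Now (S.7) gives $K_B\approx_BK[\tilde\delta_l]$.

If $l=L-1$, no modification is needed. Take $Z'=a^\top$ and $\tilde\delta_L=1$, and let $\mathcal F$ be generated by the data and $Z_1,\dots,Z_{L-1}$.

**(ii) Averaging.** Let $z'_j$ be the columns of $Z'$. Then $K[\tilde\delta_l]=\frac1M\sum_jK[\xi_j]$, where

$$\xi_j=\sqrt2\,\phi'(z_{l,j}\cdot h_{l-1})\;z'_j\cdot\tilde\delta_{l+1}.$$

Approximating $\xi_j(x)$ by $\xi_j(\bar x)$ gives $\mathbb E[R_{k_0}(\xi_j)\mid\mathcal F]\lesssim V_{k_0,l}(z_{l,j})+k_0^{-1/d}$. Since $R_{k_0}(\xi_j)$ is a nonnegative Gaussian quadratic form, Lemma A.2 verifies the hypothesis of Lemma A.3. Therefore

$$K_B\approx_BK':=K_D\circ S,\qquad S_{ij}=\tilde\delta_{l+1}(x_i)\cdot\tilde\delta_{l+1}(x_j).$$

**(iii) A rank-one minorant.** Within the cap of (S.2), fix a subcap on whose batch points $\tilde\delta_{l+1}$ varies by at most $1/2$. Let $v$ be the unit vector along $\tilde\delta_{l+1}$ at one of these points, and put $\psi_i=v\cdot\tilde\delta_{l+1}(x_i)/2$. Then $|\psi_i|\le1$, $\psi_i\ge1/5$ on the subcap, and $S\succeq\psi\psi^\top$. The Schur product theorem gives $K'\succeq\Psi K_D\Psi$. ∎

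### A.4 Overlap of the mean kernels

Define $O_\chi(K,K')=\operatorname{tr}\big(XP_A(K)XP_B(K')\big)$.

**Lemma A.5.** *For every $\chi$ satisfying (S.2), $O_\chi(\bar K_A,\bar K_D)\gtrsim k$.*

*Proof.* Put $\omega=k^{-1/d}$ and $J=\lceil\omega^{-2}\rceil$. Define

$$\Lambda_A=\frac k{nJ}\sum_{j=J}^{2J-1}\big[\|g(x)\|\|g(x')\|\cos^{2j+2}\theta_{l-2}\big]_{x,x'},\qquad \Lambda_B=\frac k{nJ}\sum_{j=J}^{2J-1}\big[\cos^{2j+1}\theta_{l-1}\big]_{x,x'}.$$

Both are positive semidefinite and have nonnegative entries.

All Taylor coefficients of $\Phi_0$ and $\Phi_1$ are nonnegative. The coefficient of $\tau^{2j+1}$ in $\Phi_0$ is of order $j^{-3/2}$, and that of $\tau^{2j+2}$ in $\Phi_1$ is of order $j^{-5/2}$. Hence

$$k^{p_A}\bar K_A\succeq c\Lambda_A,\qquad k^{p_B}\bar K_D\succeq c\Lambda_B .$$

By Lemma A.1(b), the entries of both $\Lambda$'s are at least $ck/n$ when $|x-x'|\le\omega$. They are always at most $C(k/n)\exp(-\sin^2\theta/\omega^2)$, with $\theta$ the corresponding angle. Split each row at distance $\omega\log M$ from $\pm x$. By (S.3) and Lemma A.1(a), the row sums are $\lesssim1$, so $\|\Lambda_\bullet\|\lesssim1$. Operator monotonicity of $K\mapsto K(K+1)^{-1}$ now gives

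$$O_\chi(\bar K_A,\bar K_D)\gtrsim\operatorname{tr}(X\Lambda_AX\Lambda_B)=\chi^\top\Sigma\chi,\qquad \Sigma=\Lambda_A\circ\Lambda_B\succeq0 .$$

Let $v$ be the indicator of the concentric cap of half the radius of the cap in (S.2). The row sums give $v^\top\Sigma v\lesssim k$.

The smaller cap holds at least $cn$ points in $O(k)$ cells. By Cauchy–Schwarz it contains at least $cn^2/k$ ordered pairs at distance at most $\omega$. A negative term of $v^\top\Sigma\chi$ involves two points a fixed distance apart. The decay of $\Lambda_B$ bounds the total of such terms by $Ck^2e^{-c/\omega^2}=o(1)$. Thus $v^\top\Sigma\chi\ge ck$, and

$$\chi^\top\Sigma\chi\ge\frac{(v^\top\Sigma\chi)^2}{v^\top\Sigma v}\gtrsim k.\qquad∎$$

### A.5 Proof of Proposition 4.2

By (S.4), $P_A(K_A)$ and $P_B(K_D)$ have Frobenius norm $\lesssim\sqrt k$. The same then holds for $P_A(\bar K_A)$. While one of these is held fixed in an overlap, a replacement under $\approx$ in the other argument changes its value by $\lesssim kM^{-c}$.

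Since $\Psi^2\preceq I$,

$$P_B(K')\succeq\Psi K_D^{1/2}\big(K_D^{1/2}\Psi^2K_D^{1/2}+k^{-p_B}\big)^{-1}K_D^{1/2}\Psi\succeq\Psi P_B(K_D)\Psi .$$

Consequently,

$$O_\chi(K_A,K_B)\ge O_{\chi\circ\psi}(K_A,K_D)-kM^{-c}\ge O_{\chi\circ\psi}(\bar K_A,\bar K_D)-3kM^{-c}\gtrsim k .$$

It remains to discard eigenvalues outside the bands. By (S.4), the number above the band is $\lesssim kM^{-\zeta/p}$. Those below it contribute

$$\lesssim\sum_j\min\{M^{-\zeta},(k/j)^p\}\lesssim kM^{-\zeta(1-1/p)}$$

to $\operatorname{tr}P(K)$. Using $P\preceq E+P(I-E)$ in both arguments gives

$$\|E_BXE_A\|_F^2\ge O_\chi(K_A,K_B)-kM^{-c}\gtrsim k.\qquad∎$$

## B Derivation of the exponents

### B.1 Kronecker family

Put $g_\bullet(\lambda)=\lambda(\lambda+\varepsilon_\bullet)^{-e_\bullet}$ and $q_B(\lambda)=g_B(\lambda)^2/\lambda$, each with value zero at zero. The push-through identity, used as in IK, gives

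$$N=\operatorname{tr}\big(Xg_B(K_B)Xg_A(K_A)\big),\qquad F^2=\operatorname{tr}\big(Xq_B(K_B)Xg_A(K_A)^2\big). \tag{S.8}$$

For $k=M^t$,

$$k\,g_A(k^{-p_A})\,g_B(k^{-p_B})\asymp M^{\nu(t)},\qquad k\,g_A(k^{-p_A})^2\,q_B(k^{-p_B})\asymp M^{2\nu(t)+t/d}. \tag{S.9}$$

**Lower bounds.** Each of $g_A,g_B,q_B$ has log-log slope in $[-1,1]$. On its band, each is therefore at least $M^{-\zeta}$ times its value at $k^{-p_\bullet}$. Restrict (S.8) to the bands and apply Proposition 4.2:

$$N\gtrsim M^{\nu(t)-2\zeta},\qquad F^2\gtrsim M^{2\nu(t)+t/d-3\zeta}.$$

The number $\zeta$ is arbitrary and $\nu$ is continuous, so both lower bounds follow, including when a maximum is at an endpoint.

**Upper bounds.** The functions $g_\bullet$ are nondecreasing. Von Neumann's trace inequality, (S.4) and (S.9) give

$$N\lesssim\sum_{j\le\min(n,M)}g_A(j^{-p_A})g_B(j^{-p_B})\lesssim\sum_{j\le\min(n,M)}\frac{M^{\nu(\log_Mj)}}j\lesssim M^{\nu_N}.$$

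If $e_B\le1/2$, then $q_B$ is also nondecreasing, and the same argument gives $F^2\lesssim M^{2\nu_F}$.

For K-FAC, $g_A^2\le g_A$ and $q_B\le g_B/\varepsilon_B$, so $F^2\le N/\varepsilon_B\lesssim M^{\kappa+\gamma_B}$. When $\gamma_B=p_B\kappa$, this exponent equals $2\nu_F$.

### B.2 Shampoo

Write the singular value decomposition as $G=\sum_j\sigma_ju_jv_j^\top$. Put $p=(p_A+p_B)/2$ and $g(\lambda)=\lambda(\lambda+\varepsilon)^{-e}$. Summing over nonzero singular values,

$$N=\sum_jg(\sigma_j^2),\qquad F^2=\sum_j\frac{g(\sigma_j^2)^2}{\sigma_j^2}\|H^\top v_j\|^2 .$$

Also $k\,g(k^{-2p})\asymp M^{\nu(t)}$.

**Upper bounds.** We have $\sigma_{2j-1}\le\|X\|\sigma_j(\Delta)\sigma_j(H)\lesssim j^{-p}$, so $N\lesssim M^{\nu_N}$ as before. If $e\le1/2$, then $\|U\|\le\|G\|^{1-2e}\le C$. Hence $F\le C$, which matches $\nu_F=0$.

**Lower bounds.** The matrix $Y=E_BXE_A$ has bounded norm, rank $\lesssim kM^\zeta$, and $\|Y\|_F^2\gtrsim k$. For any $j_0$,

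$$\|Y\|_F^2\le Cj_0+\operatorname{rank}(Y)\,\sigma_{j_0}(Y)^2 .$$

Taking $j_0=\lfloor k/(\log M)^{C'}\rfloor$ with $C'$ large gives $\sigma_{j_0}(Y)^2\gtrsim M^{-\zeta}$.

The nonzero singular values of $G$ are those of $K_B^{1/2}XK_A^{1/2}$. Compressing this matrix to the bands gives $\sigma_{j_0}\ge M^{-\zeta}k^{-p}\sigma_{j_0}(Y)$. On $I=\{j:j_0/2<j\le j_0\}$, we therefore have

$$M^{-2\zeta}k^{-p}\lesssim\sigma_j\lesssim k^{-p}.$$

Since $|I|\gtrsim k$, it follows that $N\gtrsim M^{\nu(t)-4\zeta}$.

Within $\operatorname{span}\{u_j:j\in I\}$, consider the subspace orthogonal to the top $\lfloor|I|/2\rfloor$ eigenvectors of $\Delta\Delta^\top$. Its dimension is at least $|I|/2$, and its unit vectors satisfy $\|\Delta^\top u\|^2\lesssim k^{-p_B}$. Let $v$ be the image of such a $u$ under the isometry $u_j\mapsto v_j$. Then

$$\sigma_{j_0}\le u^\top Gv\le C\|\Delta^\top u\|\,\|H^\top v\|,$$

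so $\|H^\top v\|^2\gtrsim M^{-4\zeta}k^{-p_A}$. Summing over an orthonormal basis of the subspace gives $\sum_{j\in I}\|H^\top v_j\|^2\gtrsim M^{-4\zeta}k^{1-p_A}$. Hence

$$F^2\gtrsim M^{-12\zeta}\,g(k^{-2p})^2\,k^{2p+1-p_A}\asymp M^{2\nu(t)+t/d-12\zeta}.$$

Letting $\zeta\to0$ and optimizing over $t$ completes the proof of Theorem 4.1. ∎

## C Proof of Proposition 4.5

**Full rank.** Let $w_1,\dots,w_n$ be nonzero vectors with $w_i\ne\pm w_j$ for $i\ne j$. The functions $z\mapsto\tanh(z\cdot w_i)$ are linearly independent. To see this, restrict to a line $z=\tau z_0$ on which the numbers $|z_0\cdot w_i|$ are distinct and nonzero. In a nontrivial combination, the term with the largest such number has a complex pole nearer to zero than any other term has. The same argument applies to $\tanh'$.

The $n\times n$ minors of the corresponding feature matrices are therefore nonzero analytic functions of the weights. Since $n\le M$, induction over layers shows that $H$ and $\Delta$ have rank $n$ almost surely.

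The signals $h_m$ are bounded in norm, so (S.2) still holds. By (S.8),

$$N=\operatorname{tr}X^2=\Theta(n),\qquad F^2=\operatorname{tr}(X^2K_B^{-1})\ge c\sum_{i\in I}(K_B^{-1})_{ii},$$

where $I$ indexes the at least $cn$ batch points in the cap.

**Spectral decay.** We have $K_B=\frac1M\sum_jK[\xi_j]$ with $\xi_j=\sqrt2\,a_j\tanh'(z_{L-1,j}\cdot h_{L-2})$. Every derivative of $\xi_j$ in $x$ has moments of all orders bounded uniformly in $M$ and $|x|\le2$.

This follows by induction over layers. Given layer $m-1$, a preactivation derivative $z\cdot\partial^\alpha h_{m-1}$ is Gaussian with variance $\|\partial^\alpha h_{m-1}\|^2$. For $m=1$ this variance is bounded. For $m>1$ it is an average over neurons, whose moments are bounded by Jensen's inequality and the inductive hypothesis. The chain rule and the boundedness of all derivatives of $\tanh$ complete the step.

Sobolev embedding now gives $\mathbb E\|\xi_j\|_{C^r}^2\le C_r$ on the unit ball, for every integer $r$. Approximate $\xi_j$ by Taylor polynomials of degree $r-1$ on $O(k)$ cells. Markov's inequality yields

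$$\sum_{j>C_rk}\lambda_j(K_B)\lesssim k^{-2r/d}.$$

Choose $k\asymp n$ with $C_rk\le|I|/2$. There is a unit vector $v$ supported on $I$ and orthogonal to the top $\lfloor|I|/2\rfloor$ eigenvectors of $K_B$. For this vector,

$$F^2\ge c\,v^\top K_B^{-1}v\gtrsim n^{2r/d}.$$

Since $r$ is arbitrary, $F/N$ exceeds every power of $M$. By (1), no exponents make the layer maximal. ∎
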